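# Reorderings of Partially Exchangeable Random Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial exchangeability of a random partition is defined relative to an enumeration of the underlying set. It is shown that the distribution of the partition determines this enumeration up to symmetry. Call $\{1,\dots,j\}$ a *wall* of a partially exchangeable partition, of $\{1,\dots,n\}$ or of the positive integers, if interchanging $j$ and $j+1$ alters its distribution. A permutation leaves the partition partially exchangeable iff it preserves the distribution, and this happens iff it maps every wall onto itself. For partitions of the positive integers, an independent random injection preserves the distribution iff it almost surely maps every wall onto itself. The case of the shift is a theorem of Pitman and Yakubovich. The walls of these infinite partitions are located in terms of the class frequencies, and all possible symmetry groups are listed. For reversal of $\{1,\dots,n\}$ and partitions without singletons, a stable form of the first result is given, with a sharp constant independent of $n$.

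## 1 Introduction

Pitman [8] enlarged Kingman's [6] class of exchangeable random partitions by letting the probability of a partition depend on the order in which its classes appear. Let $\mathbb N_n=\{1,\dots,n\}$ and $\mathbb N_\infty=\mathbb N=\{1,2,\dots\}$. For finite $n$, a random partition $\Pi$ of $\mathbb N_n$ is a *partially exchangeable partition* (PEP) if there is a function $p$ such that

$$P(\Pi=\{A_1,\dots,A_k\})=p(|A_1|,\dots,|A_k|) \tag{1}$$

whenever the classes $A_i$ are listed in order of their first elements. A random partition of $\mathbb N$ is a PEP if its restriction to each $\mathbb N_n$ is. Exchangeability is the case of symmetric $p$.

Exchangeability is defined by a group, and needs no ordering of the underlying set. Formula (1) mentions no group, and depends on the ordering. Can a PEP remain partially exchangeable when its elements are listed in another order? And what symmetries can its distribution have, short of exchangeability? For an injection $g$ of $\mathbb N_n$ into itself, $n\le\infty$, define $\Pi^g$ by

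$$i\sim j\ \text{in }\Pi^g\iff g(i)\sim g(j)\ \text{in }\Pi .$$

The questions are when $\Pi^g$ is a PEP, and when $\Pi^g\overset d=\Pi$.

The closest earlier work concerns the shift $g(i)=i+1$. Pitman and Yakubovich [9] proved that a shift invariant PEP of $\mathbb N$ is exchangeable. Gnedin [3] showed that the analog for $\mathbb N_n$ holds for $n\le4$ and fails for $n=5$. Without partial exchangeability, invariance under *all* increasing injections of $\mathbb N$ implies exchangeability (Kallenberg [5], Corollary 7.41). See also Chen and Winkel [1], who obtain exchangeability by combining (1) with a different weak symmetry. The effect of a general permutation on a PEP seems not to have been determined.

It turns out to be governed by the adjacent transpositions. Call $\mathbb N_j$, $1\le j<n$, a *wall* of the PEP $\Pi$ if interchanging $j$ and $j+1$ changes the distribution of $\Pi$. Theorem 5 states that for every $n\le\infty$ and every permutation $g$,

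$$\Pi^g\text{ is a PEP}\iff \Pi^g\overset d=\Pi\iff g\text{ maps every wall onto itself.}$$

So a random partition that satisfies (1) in two enumerations with no common proper initial segment is exchangeable, even if no relation is assumed between the two functions $p$. For instance, a PEP of $\mathbb N_n$ that remains a PEP after reversal, or after one cyclic rotation, is exchangeable for every finite $n$, in contrast to Gnedin's examples. For $n=\infty$, Theorem 10 extends the second equivalence to all injections, including random injections independent of $\Pi$.

Section 2 expresses these problems in terms of functions of partitions with finitely many nontrivial classes. Section 3 treats permutations by a combinatorial induction. Injections are treated in Section 4, using the representation theorem of [8]. Section 5 finds the walls of a PEP of $\mathbb N$ from its frequencies. If the first frequency is a.s. positive, the symmetry group is the symmetric group of $\{1,\dots,m\}$ or of $\{2,\dots,m\}$ for some $m\le\infty$. Section 6 gives a quantitative version of the result on reversal, for partitions without singletons.

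## 2 Preliminaries

An *ordering* of a set $S$ means a total order isomorphic to the usual order on $\mathbb N_{|S|}$, where $0\le |S|\le\infty$. Given an ordering $<$ and a partition $x$ of $S$, let $x^<$ be the copy of $x$ on $\mathbb N_{|S|}$ under this isomorphism. For a partition $z$ of $\mathbb N_n$, let $c(z)$ be the sequence of its class sizes in order of first elements.

Call a class *nontrivial* if it has at least two elements. Let $\mathcal P_r(S)$ be the set of partitions of $S$ with exactly $r$ nontrivial classes, all finite, and let $\mathcal P(S)=\bigcup_{r\ge0}\mathcal P_r(S)$. An injection $g:S\to S$ acts on $\mathcal P_r(S)$: the nontrivial classes of $gx$ are the images of the nontrivial classes of $x$.

**Definition 1** A real function $f$ on $\mathcal P_r(S)$ or $\mathcal P(S)$ is *partially exchangeable* (PE) for $<$ if $f(x)$ depends only on $c(x^<)$. A *wall* of $f$ for $<$ is an initial segment $H\ne\emptyset,S$ such that $f$ is not invariant under transposition of the last element of $H$ with its successor.

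When $S=\mathbb N_n$ and no ordering is named, the usual one is understood.

**Lemma 2** *Let $f$ be PE for $<$.*

(i) *If two consecutive elements are not both first in their classes of $x$, transposing them does not change $c(x^<)$.*

(ii) *$f$ is invariant under every injection that maps each wall onto itself.*

(iii) *If $f$ is invariant under a permutation $g$, then $f$ is PE for the image of $<$ under $g$, and is given by the same function of the size sequence. Its walls for the new ordering are the images of its walls for $<$.*

**Proof.** In (i), at most one first element moves, and it passes no other first element. In (ii), the walls cut $S$ into intervals, each of which is mapped into itself. On any finite set the injection agrees with a permutation of finite support that preserves these intervals. Such a permutation is a product of adjacent transpositions within the intervals. For (iii), if $<'$ is the image ordering then $(gx)^{<'}=x^<$. □

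For a random partition $\Pi$ of $\mathbb N_n$, $n\le\infty$, define

$$F(x)=P(\text{each class of }x\text{ is contained in a class of }\Pi),\qquad x\in\mathcal P(\mathbb N_n). \tag{2}$$

**Lemma 3** *The function $F$ determines the distribution of $\Pi$. For an injection $g$, the corresponding function for $\Pi^g$ is $x\mapsto F(gx)$. If $\Pi$ is a PEP, then $F$ is PE, and $F$ and $\Pi$ have the same walls.*

**Proof.** Möbius inversion on the lattice of partitions of a finite set recovers from $F$ the distribution of the restriction of $\Pi$ to that set. The second assertion is the definition of $\Pi^g$, and the assertion about walls follows from the first two.

Suppose $c(x)=c(x')$. Restrict $x$ and $x'$ to a finite $\mathbb N_m$ that contains the nontrivial classes of both. The restrictions have the same size sequence, say of length $k$. The coarsenings of each are indexed by the partitions of $\mathbb N_k$, and corresponding coarsenings have the same size sequence. Summing (1) over coarsenings gives $F(x)=F(x')$. □

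## 3 Partitions of a set with two orderings

**Proposition 4** *If a function $f$ on $\mathcal P_r(S)$ is PE for two orderings $<$ and $\prec$, then every wall of $f$ for $<$ is an initial segment of $\prec$.*

**Proof.** Use induction on $r$. For $r=0$ the domain is a single point and there are no walls. Let $r\ge1$, and assume the result for $r-1$.

Subsets of $S$ inherit both orderings. Say that $T\subseteq S$ is *aligned at $j$* if its first $j$ elements form the same set in the two orderings. Let $\varphi$ and $\varphi'$ be PE functions on $\mathcal P_{r-1}(\mathbb N_{|T|})$. Lemma 2(ii) gives:

**(A)** If $T$ is aligned at $j$ for every wall $\mathbb N_j$ of $\varphi$, then $\varphi(y^<)=\varphi(y^\prec)$ for all $y\in\mathcal P_{r-1}(T)$.

The inductive hypothesis, followed by (A), gives:

**(B)** If $\varphi(y^<)=\varphi'(y^\prec)$ for all $y\in\mathcal P_{r-1}(T)$, then $T$ is aligned at $j$ for every wall $\mathbb N_j$ of $\varphi$, and $\varphi=\varphi'$.

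*Step 1: removing one class.* Name the elements of $S$ as $1,2,\dots$ according to $<$. Let $A$ be a finite subset with $a=|A|\ge2$ and $u=\min A$. For $y\in\mathcal P_{r-1}(S\setminus A)$, write $f(A,y)$ for the value of $f$ at the partition consisting of $A$ and the classes of $y$. The size sequence of this partition is obtained by inserting $a$ in $c(y^<)$, just after the sizes of those classes of $y^<$ that meet $\mathbb N_{u-1}$. Hence

$$f(A,y)=f_{a,u}(y^<) \tag{3}$$

for a function $f_{a,u}$ that depends on $A$ only through $a$ and $u$. For $u=1$ or $2$ the insertion is always in place $u$, so $f_{a,1}$ and $f_{a,2}$ are PE. Put $f_a=f_{a,1}$, and let $f'_a$ be the corresponding function for $\prec$.

Let $I$ be the smallest wall of $f$ for $<$, or $I=S$ if there is none. Define $J$ in the same way for $\prec$. Then:

**(C)** $u\in I$ iff $f_{a,v}=f_a$ for all $v\le u$ and all $a$ for which $f_{a,v}$ is defined.

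Indeed, if $v=\min A$ belongs to $I$, the cycle that sends $v$ to $1$, and $i$ to $i+1$ for $i<v$, changes neither $f$ nor $y^<$. So $f_{a,v}=f_a$. Conversely, suppose $f_{a,v-1}=f_{a,v}$ whenever both are defined, and consider the transposition of $v-1$ and $v$. By Lemma 2(i), it can affect $f$ only if both elements are first in their classes, and one of these classes, say $A$, is nontrivial. It then moves $\min A$ between $v-1$ and $v$ without changing $y^<$. So it preserves $f$. This proves (C).

By (C) and its analog for $\prec$,

$$f(A,y)=f_a(y^<)\ \text{ if }A\text{ meets }I,\qquad f(A,y)=f'_a(y^\prec)\ \text{ if }A\text{ meets }J. \tag{4}$$

Since $a\ge2$, the set $A$ can be chosen to contain the first element of each ordering. So (B) gives

$$f_a=f'_a . \tag{5}$$

*Step 2: if the orderings have different first elements, then $|I|\ge2$, $|J|\ge2$ and $I\cap J\ne\emptyset$.*

If $f_{a,2}$ is defined, there is a set $A$ of size $a$ with $\min A=2$ that contains the first element for $\prec$. For this $A$, (3) and (4) give $f_{a,2}(y^<)=f'_a(y^\prec)$. Thus $f_{a,2}=f'_a=f_a$ by (B) and (5), and $2\in I$ by (C). By symmetry $|J|\ge2$.

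Suppose that $I\cap J=\emptyset$. Then $I=\mathbb N_{u-1}$ for some $u\in S$ with $u\ge3$. By Lemma 2(iii) we may rearrange $<$ within $I$, and rename the elements, so that the two orderings agree on $I$. This changes neither $I$ nor the functions $f_a$. As $|J|\ge2$, some element of $J$ exceeds $u$.

Fix $a$ for which $f_{a,u}$ is defined. Choose a set $B$ of $a-1$ elements greater than $u$ such that $B$ meets $J$, and put $T=S\setminus B$. For $i=1,2$, the set $B\cup\{i\}$ meets both $I$ and $J$. Let $\mathbb N_j$ be a wall of $f_a$. By (4) and (B), both $T\setminus\{1\}$ and $T\setminus\{2\}$ are aligned at $j$.

Let $U$ and $U'$ consist of the first $j+1$ elements of $T$ for $<$ and $\prec$ respectively. Then $1,2\in U$, and the two alignments give

$$U\setminus\{1\}\subseteq U',\qquad U\setminus\{2\}\subseteq U'.$$

So $U=U'$. It follows that $T\setminus\{u\}$ is aligned at $j$. For if $u\in U$, its first $j$ elements in either ordering are those of $U\setminus\{u\}$. And if $u\notin U$, then $U\subseteq I$, where the two orderings agree.

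This holds for every wall of $f_a$. Apply (3), (4), (5) and (A) with $A=B\cup\{u\}$, which meets $J$:

$$f_{a,u}(y^<)=f(A,y)=f_a(y^\prec)=f_a(y^<).$$

Since $a$ was arbitrary, (C) gives $u\in I$, a contradiction.

*Step 3: the walls.* Keep $r$ fixed. We show that a wall $H=\mathbb N_j$ is an initial segment of $\prec$ by induction on $j$, simultaneously for all $S$, all pairs of orderings, and all $f$.

Suppose first that $1$ is the first element of both orderings. If $j=1$ there is nothing to prove. Let $j\ge2$, and choose $x$ such that $f(x)$ changes when $j$ and $j+1$ are transposed.

If $\{1\}$ is a class of $x$, restrict $f$ to partitions with this class. The result is a function on $\mathcal P_r(S\setminus\{1\})$ that is PE for both orderings and has $H\setminus\{1\}$ as a wall. The induction on $j$ gives the conclusion.

Otherwise $1$ lies in a nontrivial class $A$ of $x$, of size $a$. By Lemma 2(i), neither $j$ nor $j+1$ belongs to $A$. So $\mathbb N_{|H\setminus A|}$ is a wall of $f_a$. If $H$ is not an initial segment of $\prec$, there are $u\in H$ and $v\notin H$ with $v\prec u$, and necessarily $u\ne1$. Let $A'$ be obtained from $A$ by interchanging $u$ with $j$, and $v$ with $j+1$. Then $A'$ contains $1$, avoids $u$ and $v$, and satisfies $|H\setminus A'|=|H\setminus A|$. By (4) and (B), $H\setminus A'$ is an initial segment of $S\setminus A'$ for $\prec$. But it contains $u$ and not $v$, a contradiction.

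Suppose now that the first elements differ. By Step 2 there is an $e\in I\cap J$, and $j\ge2$ because $I\subseteq H$. Using Lemma 2(iii), rearrange $<$ within $I$ so that $e$ comes first. Then $H$ is still a wall. Rearrange $\prec$ by a finite permutation of $J$ so that $e$ comes first and, if $J\not\subseteq H$, an element of $J\setminus H$ comes second.

By the case just treated, $H$ is an initial segment of the rearranged $\prec$. It contains the second element, since $j\ge2$. Therefore $J\subseteq H$, and $H$ is also an initial segment of the original $\prec$. □

**Remark.** Take $r=1$, restrict attention to a nontrivial class of size two, and let $f$ have values $0$ and $1$. For finite $S$, a PE function is then a graph in which each vertex is joined to all or none of the later vertices. These are the threshold graphs of Chvátal and Hammer [2]. In this case the proposition is the familiar fact that the order of construction of a threshold graph is unique up to automorphism. See Mahadev and Peled [7].

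**Theorem 5** *Let $\Pi$ be a PEP of $\mathbb N_n$, $n\le\infty$, and let $g$ be a permutation of $\mathbb N_n$. The following are equivalent:*

(i) *$\Pi^g$ is a PEP.*

(ii) *$\Pi^g$ has the same distribution as $\Pi$.*

(iii) *$g$ maps every wall of $\Pi$ onto itself.*

*Thus the group of permutations preserving the distribution of $\Pi$ is the full product of the symmetric groups of the intervals into which the walls cut $\mathbb N_n$.*

**Proof.** Lemmas 2(ii) and 3 show that (iii) implies (ii), and clearly (ii) implies (i). Assume (i). By Lemma 3, $F$ is PE both for the usual ordering and for the ordering $g(1)\prec g(2)\prec\cdots$. A wall $\mathbb N_j$ of $\Pi$ is a wall of the restriction of $F$ to some $\mathcal P_r(\mathbb N_n)$. By Proposition 4 it is an initial segment of $\prec$, so it equals $g(\mathbb N_j)$. □

**Corollary 6** *A random partition of $S$ is exchangeable if it is partially exchangeable for two orderings whose only common initial segments are $\emptyset$ and $S$. In particular, for finite $n$, a PEP of $\mathbb N_n$ is exchangeable if it remains a PEP after reversal, or after some nontrivial rotation modulo $n$.*

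**Proof.** By Theorem 5 there are no walls. □

**Example 7** Every collection of the sets $\mathbb N_j$, $1\le j<\infty$, is the collection of walls of some PEP of $\mathbb N$. Toss a fair coin at each positive integer, and let $R$ be the position of the first head. Change the distribution by a density proportional to $w_R$, where each $w_j$ is $1$ or $2$. Let the heads form one class, and let each tail be a singleton.

A partition of $\mathbb N_n$ with a single nontrivial class $A$ has probability proportional to $w_{\min A}$, and $\min A$ is the place of $|A|$ in the size sequence. So this is a PEP. Its walls are the $\mathbb N_j$ with $w_j\ne w_{j+1}$. Hence the symmetry groups of PEP's of $\mathbb N$ are exactly the products of symmetric groups over the partitions of $\mathbb N$ into intervals.

## 4 Injections of the positive integers

The shift of a PEP of $\mathbb N$ is always a PEP [9], so condition (i) of Theorem 5 is too weak for injections. The equivalence of (ii) and (iii) survives. It is reduced to the case of permutations by the following maximum principle.

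**Lemma 8** *Let $\Gamma$ be a random injection of a countable set $W$ into itself. Let $\psi:W\to\mathbb R$ be such that $\{|\psi|\ge\varepsilon\}$ is finite for each $\varepsilon>0$, and $\psi(w)=E\psi(\Gamma w)$ for all $w$. Then almost surely $\Gamma$ permutes each set $\{\psi=s\}$ with $s\neq0$, and $\psi\circ\Gamma=\psi$.*

**Proof.** List the positive values of $\psi$ as $s_1>s_2>\cdots$. The mean value property forces $\Gamma$ to map $\{\psi=s_1\}$ into itself a.s., hence onto itself, as the set is finite. Being injective, $\Gamma$ maps no other point into this set. So the same argument applies to $\{\psi=s_2\}$, and so on. Negative values are treated in the same way. By injectivity, $\{\psi=0\}$ is then mapped into itself. □

The representation theorem of [8] (Theorem 15 and Proposition 14) associates with a PEP $\Pi$ of $\mathbb N$ its frequencies in order of appearance. These are random variables $P_i\ge0$ with $\sum_iP_i\le1$. Given these and the partition so far, with $k$ classes, the next integer joins class $i\le k$ with probability $P_i$, and otherwise starts a new class.

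So $\Pi$ may be realized as follows. Given $(P_i)$, let $Y_1,Y_2,\dots$ and $Y'_1,Y'_2,\dots$ be independent, each equal to $i\ge1$ with probability $P_i$, and to $0$ with the remaining probability. Put $K_0=0$ and

$$X_m=\begin{cases}Y_m&\text{if }1\le Y_m\le K_{m-1},\\ K_{m-1}+1&\text{otherwise,}\end{cases}\qquad K_m=\max(X_1,\dots,X_m).$$

The classes of $\Pi$ are the sets on which $X$ is constant.

Fix a partition $x$ of a finite $\mathbb N_k$. Let $t=(t_1,\dots,t_k)$ have entries in $\mathbb N\cup\{\infty\}$, the finite entries being distinct. Put $Z_a=X_{t_a}$ if $t_a<\infty$, and $Z_a=Y'_a$ if $t_a=\infty$. Define

$$\phi_x(t)=P(Z\text{ is constant and nonzero on each nontrivial class of }x).$$

If all entries of $t$ are finite, this is the value of $F$ at the image of $x$ under $a\mapsto t_a$.

**Lemma 9** *Let $t^{[m]}$ be obtained from $t$ by replacing every entry greater than $m$ by $\infty$. Then*

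$$|\phi_x(t)-\phi_x(t^{[m]})|\le k\,\delta_m,\qquad\text{where }\ \delta_m=E\sum_{i>K_m}P_i\to0 \text{ as } m\to\infty. \tag{6}$$

**Proof.** Define $Z^*$ by replacing $Z_a$ with $Y_{t_a}$ whenever $m<t_a<\infty$. Then $Z^*$ has the distribution of the vector used to define $\phi_x(t^{[m]})$. Outside an event of probability at most $k\delta_m$, no entry of $Z^*$ exceeds $K_m$.

When no entry exceeds $K_m$, the vectors $Z$ and $Z^*$ differ only at places $a$ where $Z^*_a=0$ and $Z_a>K_m$ is the label of a class started at time $t_a$. Such a label differs from every other entry of $Z$. So the event defining $\phi_x$ occurs for $Z$ iff it occurs for $Z^*$.

Finally, almost surely either $K_m\to\infty$, or $P_1+\dots+P_{K_m}=1$ for large $m$. Hence $\delta_m\to0$. □

This is the coupling of Pitman and Yakubovich [9, Section 2], with some of the positions held fixed.

**Theorem 10** *Let $\Pi$ be a PEP of $\mathbb N$, and let $\Gamma$ be a random injection of $\mathbb N$ into itself, independent of $\Pi$. Then $\Pi^\Gamma\overset d=\Pi$ iff almost surely $\Gamma$ maps every wall of $\Pi$ onto itself.*

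**Proof.** Sufficiency follows from Lemmas 2(ii) and 3. Suppose that $\Pi^\Gamma\overset d=\Pi$. Let $\Gamma$ act on each entry of $t$, with $\Gamma(\infty)=\infty$. Then

$$\phi_x(t)=E\phi_x(\Gamma t). \tag{7}$$

For $t$ with finite entries this is the hypothesis. In general, approximate the infinite entries by distinct integers tending to infinity. Their images under an injection also tend to infinity, so (7) follows from (6) and bounded convergence.

Now expand $\phi_x$ by inclusion and exclusion, in the manner of Hoeffding [4]. For $B\subseteq\mathbb N_k$, let $t_B$ be obtained from $t$ by setting the entries in places outside $B$ equal to $\infty$. Put

$$\psi_{x,C}(t)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\phi_x(t_B),\qquad\text{so that}\qquad \phi_x=\sum_{C\subseteq\mathbb N_k}\psi_{x,C}. \tag{8}$$

The function $\psi_{x,C}$ depends only on $(t_a,\ a\in C)$, and vanishes if one of these entries is infinite. By (6), it is at most $2^kk\delta_m$ in absolute value if one of them exceeds $m$. By (7), $\psi_{x,C}(t)=E\psi_{x,C}(\Gamma t)$. So Lemma 8 applies to $\psi_{x,C}$, on the set of injections from $C$ to $\mathbb N$.

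There are only countably many pairs $(x,C)$. So almost every value $g$ of $\Gamma$ preserves all the functions $\psi_{x,C}$, and permutes each of their nonzero level sets. Fix such a $g$, and let $D$ be the set of integers that are not periodic under $g$. Since $g$ is injective, $g(D)\subseteq D$, and $D$ is either empty or infinite. Since the nonzero level sets are finite,

$$\psi_{x,C}(t)=0\quad\text{if }t_a\in D\text{ for some }a\in C. \tag{9}$$

Let $\tilde g$ be the permutation of $\mathbb N$ that fixes each point of $D$ and agrees with $g$ elsewhere. By (9), all the $\psi_{x,C}$ are invariant under $\tilde g$, and under every transposition of two points of $D$. By (8) the same is true of $F$. Theorem 5 now shows that these permutations map every wall onto itself.

A wall is finite, so invariance under the transpositions implies that it does not meet $D$. Therefore $g$ agrees with $\tilde g$ on each wall, and maps it onto itself. □

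**Corollary 11** *In the setting of Theorem 10, suppose that $P(\Gamma(\mathbb N_j)\ne\mathbb N_j)>0$ for every finite $j\ge1$. Then $\Pi^\Gamma\overset d=\Pi$ iff $\Pi$ is exchangeable.*

The shift gives the theorem of [9]. Other examples are any single injection that preserves no finite $\mathbb N_j$, and the transposition of $R$ and $R+1$ for a random integer $R$ with full support.

**Remark.** Proposition 4 uses neither positivity nor boundedness of $f$. No argument of that kind can apply to the shift. Let $F_0(x)=1$ if $c(x)$ consists of two adjacent $2$'s and otherwise of $1$'s, and let $F_0(x)=0$ in all other cases. Then $F_0$ is PE and shift invariant. But it takes different values when the nontrivial classes are $\{1,2\},\{3,4\}$ and when they are $\{1,2\},\{4,5\}$.

For finite $n$, the transform (2) is an injective linear map of the space of PE functions into itself, hence a bijection. So the restriction of $F_0$ to $\mathbb N_n$ is the transform of a signed PE measure of total mass zero. Adding a small multiple of it to the uniform distribution gives, for each $n\ge5$, a PEP of $\mathbb N_n$ that is not exchangeable, although deleting $1$ and deleting $n$ give the same distribution after relabelling. This is the phenomenon found by Gnedin [3].

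## 5 Walls and frequencies

Let $\Pi$ be a PEP of $\mathbb N$ with frequencies $(P_i)$. Write $s_k=p_1+\dots+p_k$, with $s_0=0$. As in [8, (39)], define

$$G_l(dp_1,\dots,dp_l)=P(P_1\in dp_1,\dots,P_l\in dp_l)\prod_{i=1}^{l-1}(1-s_i).$$

By [8, (30)], the function in (1) is

$$p(n_1,\dots,n_l)=\int\prod_{i=1}^l p_i^{\,n_i-1}\,G_l(dp). \tag{10}$$

Corollary 16 of [8] characterizes exchangeability by symmetry of every $G_l$. The next proposition divides that condition among the possible walls. Together with Theorems 5 and 10, it decides from the frequencies whether any given injection preserves the distribution of $\Pi$.

**Proposition 12** *The set $\mathbb N_j$ is not a wall of $\Pi$ iff, for all $1\le k\le j$ and $l>k$, the measure*

$$s_{k-1}^{\,j-k}\,G_l(dp)$$

*is invariant under interchange of $p_k$ and $p_{k+1}$. Here $0^0=1$.*

**Proof.** Transposing $j$ and $j+1$ can change a size sequence only when these are the first elements of classes $k$ and $k+1$, for some $k$. It then interchanges $n_k$ and $n_{k+1}$. A partition of this kind with sizes $(n_1,\dots,n_l)$ exists iff

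$$k<l,\qquad k\le j,\qquad \sum_{i<k}(n_i-1)\ge j-k,$$

because $\mathbb N_{j-1}$ must meet exactly the first $k-1$ classes.

Let $\Delta$ be the difference between $G_l$ and its image under interchange of $p_k$ and $p_{k+1}$. By (10), the condition for this $k$ and $l$ is that $\Delta$ annihilates every monomial whose degree in $p_1,\dots,p_{k-1}$ is at least $j-k$. If so, then $s_{k-1}^{\,j-k}\Delta$ annihilates all polynomials, and is zero.

Conversely, suppose $s_{k-1}^{\,j-k}\Delta=0$. If $k=j$ then $\Delta=0$. If $k<j$ then $\Delta$ is concentrated on $\{s_{k-1}=0\}$, where all such monomials vanish. □

**Corollary 13** *If $P_1>0$ a.s., the symmetry group of $\Pi$ is the symmetric group of $\{i\in\mathbb N:a\le i\le m\}$, for some $a\in\{1,2\}$ and $2\le m\le\infty$. Each of these groups occurs with all $P_i>0$ and $\sum_iP_i=1$.*

**Proof.** Let $j\ge2$. In Proposition 12 the condition for $k=1$ is void. For $k\ge2$ the factor $s_{k-1}^{\,j-k}$ is positive and unchanged by the interchange, so it can be omitted. The remaining conditions do not involve $j$, except through the range $2\le k\le j$. So if $\mathbb N_j$ is a wall, then so is $\mathbb N_{j+1}$. Now apply Theorem 5, with $m$ the least $j\ge2$ that gives a wall ($m=\infty$ if there is none), and $a=2$ iff $\mathbb N_1$ is a wall.

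For examples, take distinct positive numbers $q_i$ with sum $1$. For $m<\infty$, obtain $(P_i)$ by rearranging $q_a,\dots,q_m$ at random, giving an arrangement probability proportional to $\prod_{i<m}(1-s_i)^{-1}$. For $l\ge m$, the measure $G_l$ gives all arrangements the same mass. The corresponding symmetry for $l<m$ follows by downward induction, since $(1-s_l)G_l$ is a marginal of $G_{l+1}$. Also $\mathbb N_m$ is a wall, because $P_{m+1}=q_{m+1}\ne P_m$.

For $m=\infty$, put $q_a,q_{a+1},\dots$ in size-biased order. Then $G_l$ gives each possible arrangement mass $\prod_{i=a}^lp_i$, which has the required symmetry. In both cases $\mathbb N_1$ is a wall when $a=2$, because $P_1=q_1\ne P_2$. □

In particular, suppose that $P_1>0$ a.s., and that $\Pi^g$ is a PEP for one permutation $g$ that moves $1$ and infinitely many other integers. Then $\Pi$ is exchangeable. The permutation $(1\,2)(3\,4)(5\,6)\cdots$ will do. Example 7 shows that the assumption on $P_1$ cannot be dropped.

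## 6 Reversal of the first n integers

Let $Q$ be any distribution on the partitions of $\mathbb N_n$, with $n$ finite. Associate with $Q$ three other distributions:

- $Q^*$ is exchangeable, with the same distribution of unordered class sizes as $Q$.
- $Q^\to$ is partially exchangeable, with the same distribution of sizes in order of first elements as $Q$.
- $Q^\leftarrow$ is defined like $Q^\to$, using the reversed ordering.

Corollary 6 says that $Q=Q^\to=Q^\leftarrow$ implies $Q=Q^*$. To measure the stability of this implication, let $\|\mu\|^2=\sum_x\mu(x)^2/Q^*(x)$, the sum being over the support of $Q^*$.

**Proposition 14** *If $Q$ is concentrated on partitions whose classes all have at least $d\ge2$ elements, then*

$$\|Q-Q^*\|^2\le\frac d{d-1}\Big(\|Q-Q^\to\|^2+\|Q-Q^\leftarrow\|^2\Big). \tag{11}$$

*No smaller constant serves for all $n$. If singletons are allowed, no constant serves for all $n$.*

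**Proof.** Work in the subspace of $L^2(Q^*)$, with norm $|\cdot|$, of functions with conditional mean zero given the unordered sizes. Let $E_1$ and $E_2$ be the conditional expectations given the size sequences in the two orderings, and let $\rho$ be the operator norm of $E_1E_2$. For $h=Q/Q^*-1$, the three squared norms in (11) are $|h|^2$, $|h-E_1h|^2$ and $|h-E_2h|^2$.

Put $\sigma=|E_1h|^2+|E_2h|^2$. Then

$$\sigma=\langle h,E_1h+E_2h\rangle\le|h|\sqrt{(1+\rho)\sigma},$$

and therefore

$$|h-E_1h|^2+|h-E_2h|^2=2|h|^2-\sigma\ge(1-\rho)|h|^2. \tag{12}$$

To bound $\rho$, condition on the unordered sizes $n_1,\dots,n_k$. Generate the partition by giving class $i$ a set of $n_i$ independent uniform points in $[0,1]$, and ranking all $n$ points. Let $U_i$ be the least point of class $i$, and $1-V_i$ the greatest. The two size sequences are functions of $(U_i)$ and of $(V_i)$ respectively. The pairs $(U_i,V_i)$ are independent, each pair is exchangeable, and

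$$E(V_i^m\mid U_i)=(1-U_i)^m\Big/\binom{n_i-1+m}{m}.$$

So the conditional expectation operator of the $i$th pair is self-adjoint and does not raise the degree of a polynomial. The orthogonal polynomials are thus a complete system of eigenfunctions, with eigenvalues $(-1)^m/\binom{n_i-1+m}{m}$. For $m\ge1$ these are at most $1/n_i$ in absolute value. Taking tensor products gives $\rho\le1/d$, and (11) follows from (12).

For sharpness, let $d\ge1$, and let $Q^*$ be uniform on the partitions with one class of size $d$ and $M$ classes of size $d+1$. Number the class of size $d$ first. As $M\to\infty$, its place in the first size sequence, divided by $M$, converges to $1-(1-U_1)^{d+1}$. So $U_1$ is a limit in $L^2$ of functions of the first sequence, and likewise $V_1$ of the second. Their correlation is $-1/d$. Hence $\rho\to1/d$.

Choose unit vectors $h_1,h_2$ in the ranges of $E_1,E_2$ with $E_1h_2=\rho h_1$ and $E_2h_1=\rho h_2$. For small $\varepsilon>0$, the distribution $Q=(1+\varepsilon(h_1+h_2))Q^*$ differs from $Q^*$ and gives equality in (12). Letting $M\to\infty$ proves both remaining assertions. □

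The maximal correlation of uniform order statistics used here is due to Székely and Móri [10]. The passage to independent pairs is the tensorization argument found in Witsenhausen [11].
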